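\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\bsupp}{blocksupp}
\DeclareMathOperator{\round}{round}

\begin{document}

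\title{An Exact Condition for Distributed Resilient State Estimation and Control of Linear Agents under Sensor, Link, and Hijacking Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when heterogeneous linear time-invariant agents, with decoupled dynamics and coupled measurements, can estimate their own states and track their own references under attack.
The attacker selects one scenario from a known finite family. A scenario may allow it to falsify sensors, rewrite messages, and hijack agents, whose motion is then unconstrained.
For noise with a known bound, we give a necessary and sufficient condition for bounded estimation and control errors. It holds on every directed communication graph, including the graph without links, and it replaces the sufficient conditions of Shinohara, Johansson, and Sandberg.
If the condition fails, every deterministic protocol can be driven to divergence.
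If it holds, one communication round per sample suffices, and the ultimate error is at most a constant multiple of the noise bound, however large the attack is.
The protocol lets agents pass information through their own motion and uses modular arithmetic to keep the added motion bounded. Its constants can be very large.
We also derive a closed-loop security index, compute it for formations that use relative measurements and no communication, and show that knowledge of the noise bound cannot be dispensed with in general.
\end{abstract}

\begin{IEEEkeywords}
Resilient control systems, distributed state estimation, Byzantine agents, signaling, security index.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{gents} in platoons, robot teams, and other networked systems often depend on the sensors of other agents to find their own states.
An attacker can exploit this dependence by spoofing a sensor, tampering with a link, or taking over an agent.
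An operator who can protect only some of the agents therefore needs to know which choices keep the system under control.

For sensor attacks and a central decision maker, this question is well understood.
Resilience against $l$ falsified sensors corresponds to observability or detectability after the removal of any $2l$ sensors \cite{Fawzi,Chong,NakahiraMo}.
The work in \cite{MaoTabuada} obtained the same condition for distributed tracking of a noiseless plant, assuming a connected graph, honest messages, and sufficiently fast sampling.
For Byzantine agents that observe a plant without inputs, \cite{MitraSundaram} gave necessary cut conditions and sufficient robustness conditions on the communication graph, and \cite{MitraTrust} included trusted agents.

Shinohara, Johansson, and Sandberg \cite{SJS} treated estimation and control together, for heterogeneous agents of which a set $\cS$ has protected sensors.
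Their main performance result \cite[Theorem~2 and Corollary~2]{SJS} bounds both errors under the following hypotheses.
The pair $(A,C_\cS)$ formed with the protected outputs is observable.
The graph is undirected and connected, and all messages are honest.
Each agent learns the inputs of all agents at every step.
The number of consensus rounds per sample is large enough, and
\begin{align}
\label{eq:SJS}
\Big\|\Big(I-\frac1N\sum_{i\in\cS}C_i^\top C_i\Big)A\Big\|<1 .
\end{align}
They left open the case where $(A,C_\cS)$ is unobservable, as well as link attacks and Byzantine agents.

\subsection{Motivation and Contribution}
We seek the exact solvability condition for the problem of \cite{SJS}, including these open cases.
It cannot be read off from results on estimation alone, because in closed loop an agent can send information by moving in view of another agent's sensor.
Without attacks, such signaling is classical \cite{Kobayashi,AndersonMoore,GongAldeen} and remains an active topic \cite{ParkSahai,ChenGunduz}, and we do not claim the attack-free case of our condition as new.

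Under attack, signaling meets a new obstacle.
An honest agent cannot always tell whether its data have been falsified. If its motion is proportional to these data, the attacker can push it arbitrarily far from its reference.
Saturating the data loses information, since two correct measurements may both be huge, because they involve a hijacked agent, while their difference is exactly what a third agent needs.
Moreover, every signal is superimposed on the motion of agents that follow references unknown to the receiver.

Our contributions are the following.
\begin{itemize}
\item For a known noise bound, any directed graph, and any finite family of the attack scenarios defined in Section~\ref{sec:problem}, we give a necessary and sufficient condition for bounded estimation and control errors (Theorem~\ref{thm:main}). It reduces to rank tests.
\item Under this condition, we construct a protocol with one communication round per sample and no exchange of the input vector. Its error bound holds at every time and depends neither on the attack signals nor on the references.
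\item We derive a closed-loop security index. In the model of \cite{SJS} with stabilizable agents, the hypotheses listed above reduce to connectivity and detectability of $(A,C_\cS)$. For formations with relative measurements, a common state matrix, and no links, the index is the size of a minimum vertex cut of the sensing graph.
\item We show by an example that the logarithmic settling time, the slightly superlinear overshoot, and the use of the noise bound in our protocol are unavoidable in general.
\end{itemize}

To our knowledge, no exact closed-loop condition was previously available for Byzantine agents or corrupted links in this setting.
The proofs use several known ideas.
Precancelling known interference modulo a constant is due to \cite{Tomlinson,Harashima}, and its version with several transmitters is in \cite{Philosof}.
Decoding a modular sum without its terms goes back to \cite{KornerMarton,NazerGastpar}.
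Discrete signaling through a plant with bounded noise appears in \cite{SahaiMitter}.
Our rule for choosing among estimates is that of \cite{Chong}, and the necessity proof extends the two-execution argument of \cite{MitraSundaram} to the closed loop.

\subsection{Organization}
Section~\ref{sec:problem} describes the model.
Section~\ref{sec:condition} states the solvability condition and the security index.
Section~\ref{sec:design} constructs and analyzes the protocol.
Section~\ref{sec:examples} treats two examples, and Section~\ref{sec:conclusion} concludes.
The proofs are collected in the appendices.

\subsubsection*{Notations}
We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $\rho(\cdot)$ for the spectral radius.
An eigenvalue $\lambda$, and any eigenvector belonging to it, is called \emph{unstable} if $|\lambda|\ge1$. Eigenvectors are nonzero and may be complex.
The set of indices of the nonzero blocks of $z$ is $\bsupp(z)$.
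Rounding to a nearest integer, written $\round(\cdot)$, floors, and congruences act entrywise. All ties are broken by a fixed rule.
The minimum of the empty set is $+\infty$.

\section{Problem Formulation}
\label{sec:problem}
This section presents the agents, their communication, and the attacker, and then states the problem.

\subsection{System Model}
As in \cite{SJS}, agent $i\in\V\triangleq\{1,\ldots,N\}$ obeys
\begin{align}
\label{eq:dyn}
x_i(k+1)=A_ix_i(k)+B_iu_i(k)+w_i(k),
\end{align}
with $x_i(k)\in\R^{n_i}$.
Let $x(k)\in\R^n$ be the stacked state and $A\triangleq\mathrm{blkdiag}(A_1,\ldots,A_N)$.
In the absence of attacks, agent $i$ measures $y_i(k)=C_ix(k)+v_i(k)$, and the stacked output is $y(k)=Cx(k)+v(k)\in\R^p$.
The noise satisfies
\begin{align*}
\|w_i(k)\|\le\delta,\qquad\|v_i(k)\|\le\delta .
\end{align*}
Let $\Pi_j\in\R^{n\times n_j}$ be the embedding of the $j$th state block, and let $D_j\triangleq C\Pi_j$, so that $Cx=\sum_jD_jx_j$.
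For $\cR\subseteq\V$, let $C_\cR$ stack the matrices $C_i$ with $i\in\cR$, and let
\begin{align*}
\cY(\cR)\triangleq\{q\in\R^p:\bsupp(q)\subseteq\cR\}.
\end{align*}

Agent $i$ has a reference that satisfies $x_i^*(k+1)=A_ix_i^*(k)+B_iu_i^*(k)$ and is otherwise arbitrary.
The values $x_i^*(k)$ and $u_i^*(k)$ are revealed at time $k$, and only to agent $i$.

\subsection{Communication Model}
The communication graph $\G=(\V,\E)$ is directed, and a link $(j,h)\in\E$ carries messages from $j$ to $h$.
No connectivity is assumed.
A \emph{protocol} is a collection of deterministic rules by which each agent $i$ computes an estimate $\hat x_i(k)$, an input $u_i(k)$, and its messages from the outputs, reference values, and messages that it has received so far.
The agents share a clock.
A protocol may use any finite number of communication rounds per sample.
In a \emph{one-round} protocol, there is a single round, and a message sent at time $k$ is used from time $k+1$ on.

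\subsection{Attacker Model with Security Measure}
\begin{definition}
A \emph{scenario} $\sigma=(\cH_\sigma,\cW_\sigma,\cL_\sigma)$ consists of a set $\cH_\sigma\subseteq\V$ of hijacked agents, a subspace $\cW_\sigma\subseteq\R^p$, and a set $\cL_\sigma\subseteq\E$ of corrupted links.
For each $j\in\cH_\sigma$, the subspace $\cW_\sigma$ must contain $\cY(\{j\})+\im D_j$, and $\cL_\sigma$ must contain all links leaving $j$.
\end{definition}

In an \emph{execution under $\sigma$}, the agents outside $\cH_\sigma$ obey (\ref{eq:dyn}) and the protocol.
The links in $\cL_\sigma$ deliver arbitrary messages, the other links deliver what is sent, and
\begin{align}
\label{eq:out}
y(k)=\sum_{j\notin\cH_\sigma}D_jx_j(k)+v(k)+a(k),\quad a(k)\in\cW_\sigma .
\end{align}
The sequence $a$ is arbitrary and may be unbounded.
It accounts both for injected data and for the effect of the hijacked agents on the sensors of the others.

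The attacker is omniscient and picks one scenario from a finite family $\Sigma$, which contains the attack-free scenario $(\emptyset,\{0\},\emptyset)$.
An \emph{execution} means an execution under some member of $\Sigma$.
The \emph{join} of two scenarios is the scenario
\begin{align*}
\sigma\vee\sigma'\triangleq(\cH_\sigma\cup\cH_{\sigma'},\ \cW_\sigma+\cW_{\sigma'},\ \cL_\sigma\cup\cL_{\sigma'}).
\end{align*}
An execution under $\sigma$ is also an execution under $\sigma\vee\sigma'$, since the terms $D_jx_j$ with $j\in\cH_{\sigma'}$ can be absorbed into $a$.

A security measure $\phi$ in the sense of \cite{SJS} splits $\V$ into the secure agents $\cS$ and the normal agents $\N$.
For $\cT\subseteq\N$, the sensor attack on $\cT$ and the hijacking of $\cT$ are
\begin{align*}
\sigma^{\rm s}(\cT)&\triangleq(\emptyset,\ \cY(\cT),\ \emptyset),\\
\sigma^{\rm h}(\cT)&\triangleq\Big(\cT,\ \cY(\cT)+\sum_{j\in\cT}\im D_j,\ \E\cap(\cT\times\V)\Big).
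\end{align*}
For $\bullet\in\{{\rm s},{\rm h}\}$, let $\Sigma^\bullet_l\triangleq\{\sigma^\bullet(\cT):\cT\subseteq\N,\ |\cT|\le l\}$.
The attacker of \cite{SJS} corresponds to $\Sigma^{\rm s}_{|\N|}$.
Other families describe mixed attacks, attacks on single sensor channels, or a bounded number of hijacked agents per neighborhood.

\begin{remark}
\label{rem:hijack}
A hijacked agent is not required to obey (\ref{eq:dyn}).
Our positive results therefore also cover a weaker attacker who can move it only through its input.
For that attacker, we do not claim that our condition is necessary.
The distinction does not arise for sensor and link attacks.
\end{remark}

\subsection{Problem of Interest}
Let $e_i(k)\triangleq\hat x_i(k)-x_i(k)$ and $\tilde e_i(k)\triangleq x_i(k)-x_i^*(k)$.
We call the problem \emph{solvable} if there are a protocol and a finite $\Delta$ such that
\begin{align}
\label{eq:goal}
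\limsup_{k\to\infty}\big(\|e_i(k)\|+\|\tilde e_i(k)\|\big)\le\Delta
\end{align}
in every execution and for every agent $i$ that is not hijacked.
Without hijacking, this is the first problem of \cite{SJS}, stated for each agent instead of on average.
The protocol may depend on the \emph{model} $(\{A_i,B_i,C_i\},\G,\Sigma)$.
Unless stated otherwise, $\delta$ is positive and the protocol may depend on it too.

\section{Solvability Condition and Security Index}
\label{sec:condition}
We first describe which information can reach a group of agents when the scenario $\tau$ is known.
For $\cR\subseteq\V$, let
\begin{align*}
\cQ_\tau(\cR)\triangleq\cW_\tau^\perp\cap\cY(\cR).
\end{align*}
For $q\in\cQ_\tau(\cR)$, the combination $q^\top y$ uses only the outputs of $\cR$ and does not contain the attack.
We say that $q$ \emph{senses} agent $j$ if $q^\top D_jA_j^rB_j\neq0$ for some integer $r\ge0$.

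\begin{definition}
\label{def:blind}
Under $\tau$, agent $j$ \emph{informs} $\cR$ if
\begin{itemize}
\item[(a)] $(j,h)\in\E\setminus\cL_\tau$ for some $h\in\cR$, or
\item[(b)] some $q\in\cQ_\tau(\cR)$ senses $j$.
\end{itemize}
A nonempty set $\cR\subseteq\V\setminus\cH_\tau$ is \emph{closed} if it contains every agent that informs it.
A closed set $\cR$ is \emph{blind} if $A$ has an unstable eigenvector $\eta$ such that
\begin{align}
\label{eq:blind}
\bsupp(\eta)\subseteq\cR,\quad q^\top C\eta=0\ \ \forall q\in\cQ_\tau(\cR).
\end{align}
\end{definition}

Closed sets are not determined by reachability in a graph, as the following example shows.

\begin{example}
Take four scalar integrators and no links. Omitting noise, let $y_1=x_3+x_4$ and $y_2=x_4$, and let $\tau=\sigma^{\rm h}(\{4\})$.
Then $\cQ_\tau(\{1\})=\cQ_\tau(\{2\})=\{0\}$, while $y_1-y_2=x_3$.
Thus agent 3 informs $\{1,2\}$ but neither $\{1\}$ nor $\{2\}$.
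\end{example}

Blind sets can nevertheless be found without enumerating subsets.
For $i\notin\cH_\tau$, start from $\{i\}$ and, as long as possible, append one new agent that informs the current set. Denote the result by $\cR_i^\tau$.
A hijacked agent informs no set, and an agent that informs a set informs its supersets. Hence $\cR_i^\tau$ is the smallest closed set containing $i$.
Let the rows of $P$ span $\cQ_\tau(\cR_i^\tau)$, and let $\cO_i^\tau$ stack $PC,PCA,\ldots,PCA^{n-1}$.
Let $\Lambda_i$ be the spectral projector of $A_i$ for its unstable eigenvalues.

\begin{lemma}
\label{lem:rank}
Suppose that every $(A_j,B_j)$ is stabilizable.
Then $\tau$ has no blind set if and only if every $i\notin\cH_\tau$ satisfies
\begin{align}
\label{eq:rank}
\ker\cO_i^\tau\subseteq\ker(\Lambda_i\Pi_i^\top).
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:rank}.
\end{IEEEproof}

For one scenario, this test takes polynomially many rank computations.
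We can now state the main result.

\begin{theorem}
\label{thm:main}
For the model of Section~\ref{sec:problem} with a known $\delta>0$, the following statements are equivalent.
\begin{enumerate}
\item Some protocol keeps the state of each non-hijacked agent bounded in every execution with zero initial states and zero references. The bound may depend on the execution.
\item Every $(A_i,B_i)$ is stabilizable, and $\sigma\vee\sigma'$ has no blind set for any $\sigma,\sigma'\in\Sigma$.
\item For every $\varepsilon>0$, there is a one-round protocol with a finite message alphabet such that, in every execution, every non-hijacked agent $i$ satisfies
\begin{multline}
\label{eq:bound}
\|e_i(k)\|+\|\tilde e_i(k)\|\\
\le c\,\delta\Big(1+\theta^k\big(\|\tilde e_i(0)\|/\delta\big)^{1+\varepsilon}\Big)
\end{multline}
for all $k\ge0$. The constants $c>0$ and $\theta\in(0,1)$ depend only on the model and on $\varepsilon$.
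\end{enumerate}
In particular, the problem is solvable if and only if 2) holds, and then (\ref{eq:goal}) holds with $\Delta=c\delta$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}, which uses the protocol of Section~\ref{sec:design}.
\end{IEEEproof}

Thus additional communication rounds, known initial states, and publicly known references do not enlarge the class of solvable models.
The bound (\ref{eq:bound}) also covers agents whose own sensors are falsified, and it does not involve the initial errors of the other agents.

The theorem suggests the following measure of the quality of $\phi$.

\begin{definition}
For $\bullet\in\{{\rm s},{\rm h}\}$, the \emph{closed-loop security index} is
\begin{align*}
\alpha^\bullet_\phi\triangleq\min\{|\cT|:\cT\subseteq\N,\ \sigma^\bullet(\cT)\text{ has a blind set}\}.
\end{align*}
\end{definition}

\begin{corollary}
\label{cor:index}
Suppose that every $(A_i,B_i)$ is stabilizable.
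\begin{enumerate}
\item The problem is solvable for $\Sigma^\bullet_l$ if and only if $2l<\alpha^\bullet_\phi$.
\item We have $\alpha^{\rm h}_\phi=+\infty$ if and only if each $i\in\V$ satisfies (\ref{eq:rank}) for $\tau=\sigma^{\rm h}(\N\setminus\{i\})$.
\item If $\G$ is strongly connected, then $\alpha^{\rm s}_\phi$ is the minimum of $|\bsupp(C\eta)|$ over the unstable eigenvectors $\eta$ of $A$ with $C_\cS\eta=0$. In this case, the problem is solvable for $\Sigma^{\rm s}_{|\N|}$ if and only if $(A,C_\cS)$ is detectable.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:index}.
\end{IEEEproof}

Part 3) covers the setting of \cite{SJS}, where our condition agrees with the centralized detectability condition (cf.\ \cite{NakahiraMo}).
Already there, it is strictly weaker than the hypotheses of \cite{SJS}.
For example, for double integrators whose outputs involve only positions, each velocity row of the matrix in (\ref{eq:SJS}) is a unit vector.
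Then (\ref{eq:SJS}) fails for every security measure, even if $(A,C_\cS)$ is observable.

\section{Distributed Resilient Estimation and Control with Bounded Signaling}
\label{sec:design}
Throughout this section, we assume statement 2) of Theorem~\ref{thm:main}.
We fix gains $K_i$ with $\rho(A_i-B_iK_i)<1$ and use
\begin{align}
\label{eq:control}
u_i(k)=u_i^*(k)+K_i\big(x_i^*(k)-\hat x_i(k)\big)+d_i(k).
\end{align}
This is the controller of \cite{SJS} with an added signaling input $d_i(k)$, which is zero except where specified below.
The letter $c$ denotes constants that may change from line to line. They never depend on $\delta$, the time, or the execution.

\subsection{Modular Sums through Links and Motion}
\label{sub:sum}
Fix a scenario $\tau$, an agent $i\notin\cH_\tau$, and an integer $M\ge2$.
Each agent in $\cR_i^\tau$ holds an integer, and the following routine delivers the sum of these integers modulo $M$ to agent $i$.

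Let $\sum_{r=0}^n\chi_rz^r$, with $\chi_n=1$, be the characteristic polynomial of $A$.
For $q\in\cW_\tau^\perp$, an agent $h$, and a time $k$, define
\begin{align*}
\beta_{h,t}&\triangleq\sum_{r=t+1}^n\chi_r\,q^\top D_hA_h^{r-1-t}B_h,\quad0\le t<n,\\
U_h&\triangleq\sum_{t=0}^{n-1}\beta_{h,t}\,u_h(k+t).
\end{align*}
Appendix~\ref{app:sum} shows that some $\beta_{h,t}$ is nonzero if and only if $q$ senses $h$. In that case, let $t_h$ be the largest such $t$.
It also shows that every execution under $\tau$ satisfies
\begin{align}
\label{eq:filter}
\sum_{r=0}^n\chi_r\,q^\top y(k+r)=\sum_{h\notin\cH_\tau}U_h+\nu,\quad|\nu|\le c_0\delta,
\end{align}
where $c_0\ge1$ depends only on the model and on $q$.
Set $g\triangleq4Nc_0\delta$.

List $\cR_i^\tau$ as $j_1=i,j_2,j_3,\ldots$ in the order of its construction.
Each agent $j$ in the list stores its integer in a real register $\varrho_j$.
For $s=|\cR_i^\tau|,\ldots,2$, in this order, agent $j=j_s$ is given a slot of times $k,\ldots,k+n$.
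The slot is used according to the way in which $j$ informs $\{j_1,\ldots,j_{s-1}\}$.

\emph{(a) Through a link $(j,h)$.}
Agent $j$ rounds $\varrho_j$ to a nearest multiple of $1/(2N)$, reduces it modulo $M$, and sends the result.
Agent $h$ adds the received value to $\varrho_h$. A missing or invalid symbol is read as zero.

\emph{(b) Through a vector $q\in\cQ_\tau(\{j_1,\ldots,j_{s-1}\})$.}
Every agent $h$ sensed by $q$ applies
\begin{align}
\label{eq:dither}
d_h(k+t_h)=g\,\varsigma_h\,\beta_{h,t_h}^\top/\|\beta_{h,t_h}\|^2,
\end{align}
where $\varsigma_h\in[0,M)$ is chosen so that
\begin{align}
\label{eq:precode}
U_j/g\equiv\varrho_j,\qquad U_h/g\equiv0\ \ (h\ne j)\pmod M.
\end{align}
At the end of the slot, each $h\in\{j_1,\ldots,j_{s-1}\}$ adds $g^{-1}\sum_{r=0}^n\chi_rq_h^\top y_h(k+r)$ to $\varrho_h$, where $q_h$ is the $h$th block of $q$.

After the last slot, agent $i$ outputs $\round(\varrho_i)\bmod M$.

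\begin{lemma}
\label{lem:sum}
The routine is causal, lasts at most $N(n+1)$ steps, and uses an alphabet of $2NM$ symbols. Moreover:
\begin{enumerate}
\item Under any scenario, $\|d_h(k)\|\le cM\delta$ for every non-hijacked agent $h$.
\item Under $\tau$, the output is the sum of the integers modulo $M$, whatever the other terms of (\ref{eq:control}) are.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sum}.
\end{IEEEproof}

By part 1), running the routine for a wrong scenario causes only a bounded disturbance.
The agents can therefore run it for all scenarios in turn.

\subsection{Resilient Estimator and Controller Design}
\label{sub:protocol}
The unstable part of an agent's state is, up to noise, a sum of locally computable terms.

\begin{lemma}
\label{lem:share}
Suppose that $i\notin\cH_\tau$ satisfies (\ref{eq:rank}).
Then each $j\in\cR_i^\tau$ has a fixed linear function $f_j(k)\in\R^{n_i}$ of $y_j(k),\ldots,y_j(k+n-1)$ and $u_j(k),\ldots,u_j(k+n-2)$ such that, under $\tau$ and for arbitrary inputs,
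\begin{align}
\label{eq:share}
\Big\|\sum_{j\in\cR_i^\tau}f_j(k)-\Lambda_ix_i(k)\Big\|\le c\delta .
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:share}.
\end{IEEEproof}

Neither the terms in (\ref{eq:share}) nor their sum is bounded, so one modular sum does not determine the state.
Agent $i$ can, however, predict how the sum changes up to a bounded error.
We therefore transmit the changes modulo $M$, and we transmit the initial value digit by digit.
The least significant digit goes first. The number of digits that agent $i$ needs then depends on its own initial error, and not on the individual terms, which the attacker can inflate.

Let $\Sigma_i\triangleq\{\sigma\in\Sigma:i\notin\cH_\sigma\}$.
A \emph{task} consists of an agent $i$ and an unordered pair of possibly equal scenarios $\sigma,\sigma'\in\Sigma_i$. Its scenario is $\tau=\sigma\vee\sigma'$, and it satisfies (\ref{eq:rank}) by Lemma~\ref{lem:rank}.
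Frame $t\ge0$ consists of the times $tJ,\ldots,(t+1)J-1$, where
\begin{align}
\label{eq:J}
J\triangleq n+2nN(n+1)|\Sigma|^2 .
\end{align}
Let $\Phi_i\triangleq A_i^J$. At time $tJ$, agent $i$ knows $b_i(t)$, where $b_i(0)\triangleq\Lambda_ix_i^*(0)$ and
\begin{align*}
b_i(t+1)\triangleq\Lambda_i\sum_{r=0}^{J-1}A_i^{J-1-r}B_iu_i(tJ+r).
\end{align*}
Choose integers $\Gamma\ge2$ and $M$ such that
\begin{align}
\label{eq:params}
\Gamma^\varepsilon\ge2\max_i\|\Phi_i\|,\qquad M>\max\{N\Gamma,2c_1\}.
\end{align}
Here $c_1$ is the constant in (\ref{eq:innov}) below, which depends only on the model.
In frame $t$, Steps 1--3 are carried out separately for each task, and Step 4 for each agent.

\emph{Step 1 (Quantization).}
After the first $n$ times of the frame, each $j\in\cR_i^\tau$ computes, starting from $z_j(-1)=0$,
\begin{align}
\psi_j(t)&=\round\big((f_j(tJ)-\Phi_iz_j(t-1))/\delta\big),\nonumber\\
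z_j(t)&=\Phi_iz_j(t-1)+\delta\,\psi_j(t),\label{eq:quant}\\
\pi_j(t)&=\lfloor\psi_j(0)/\Gamma^t\rfloor\bmod\Gamma .\nonumber
\end{align}

\emph{Step 2 (Summation).}
The routine of Section~\ref{sub:sum} is run on each entry of the vectors $\psi_j(t)$ and $\pi_j(t)$.
Agent $i$ obtains outputs $\bar\psi(t)$ and $\bar\pi(t)$ with entries in $\{0,\ldots,M-1\}$.
There are at most $2n|\Sigma|^2$ runs over all tasks. They are performed one after another in a fixed order, which (\ref{eq:J}) permits.

\emph{Step 3 (Decoding).}
For $t\ge1$, let $\hat\psi(t)$ be an integer vector nearest to $b_i(t)/\delta$ among those congruent to $\bar\psi(t)$ modulo $M$.
For $t\ge0$, let $\mu(t)$ be an integer vector nearest to $b_i(0)/\delta$ among those congruent to $\sum_{r=0}^t\Gamma^r\bar\pi(r)$ modulo $\Gamma^{t+1}$.
The task's estimate of $\Lambda_ix_i(tJ)$ is
\begin{align}
\label{eq:taskest}
\hat s_i^{\sigma\sigma'}(t)=\delta\,\Phi_i^t\mu(t)+\delta\sum_{r=1}^t\Phi_i^{t-r}\hat\psi(r).
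\end{align}

\emph{Step 4 (Selection).}
Agent $i$ sets $\hat s_i(t)=\hat s_i^{\hat\sigma\hat\sigma}(t)$, where
\begin{align}
\label{eq:select}
\hat\sigma\in\arg\min_{\sigma\in\Sigma_i}\ \max_{\sigma'\in\Sigma_i}\big\|\hat s_i^{\sigma\sigma}(t)-\hat s_i^{\sigma\sigma'}(t)\big\| .
\end{align}

The state estimate starts from $\hat x_i(0)=x_i^*(0)$.
For $k\ge1$, let $\bar x_i(k)=A_i\hat x_i(k-1)+B_iu_i(k-1)$.
Agent $i$ sets $\hat x_i(k)=\bar x_i(k)$, except at the times $k=(t+1)J$, when
\begin{align}
\label{eq:reset}
\hat x_i(k)=(I-\Lambda_i)\bar x_i(k)+\Lambda_i\Phi_i\hat s_i(t)+b_i(t+1).
\end{align}

\subsection{Performance Analysis}
The following proposition is the constructive part of Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:perf}
Under statement 2) of Theorem~\ref{thm:main}, the protocol of Section~\ref{sub:protocol} with the controller (\ref{eq:control}) satisfies (\ref{eq:bound}).
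\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:perf}.
\end{IEEEproof}

In particular, the errors of agent $i$ stay below $2c\delta$ after $O(\log(2+\|\tilde e_i(0)\|/\delta))$ steps.
The algorithm of \cite{SJS} does not use the noise bound, and its errors vanish in the absence of noise.
The next proposition gives the corresponding statements here.

\begin{proposition}
\label{prop:variants}
Suppose that statement 2) of Theorem~\ref{thm:main} holds.
\begin{enumerate}
\item If the set $\cR_i^\tau$ of every task can be constructed using only case (a) of Definition~\ref{def:blind}, then there is a one-round protocol with real-valued messages and $d_i=0$ that does not depend on $\delta$ and achieves
\begin{align*}
\|e_i(k)\|+\|\tilde e_i(k)\|\le c\big(\delta+\theta^k\|\tilde e_i(0)\|\big)
\end{align*}
for all $\delta\ge0$ and all non-hijacked agents, with $\theta\in(0,1)$.
\item If it is known that $\delta=0$, then some one-round protocol makes both errors of all non-hijacked agents tend to zero exponentially.
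\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:variants}.
\end{IEEEproof}

The additional hypothesis in part 1) always holds in the setting of \cite{SJS}, where the graph is connected and no link is corrupted.

\begin{remark}
The protocol is designed to establish solvability and is not tuned for performance.
The family $\Sigma^\bullet_l$ can have on the order of $N^l$ members, and $c$ can be exponential in the frame length (\ref{eq:J}).
We do not claim a smaller numerical bound than that of \cite{SJS} when the latter applies.
The protocol also assumes an exact model and exact arithmetic.
\end{remark}

\section{Examples without Communication Links}
\label{sec:examples}
This section applies the results to two systems with $\E=\emptyset$, in which all information travels through motion.

\subsection{Formation Control with Relative Measurements}
Let $A_i=A_0$ for all $i$, where $\rho(A_0)\ge1$ and every $(A_0,B_i)$ is stabilizable.
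Let $\G_{\rm m}$ be an undirected sensing graph on $\V$.
Agent $i$ measures $x_i-x_j$ for each neighbor $j$ in $\G_{\rm m}$.
Some agents, called \emph{anchors}, also measure their own states.

\begin{proposition}
\label{prop:formation}
For this system with $\E=\emptyset$, the index $\alpha^{\rm h}_\phi$ is the least number of normal agents whose removal from $\G_{\rm m}$ leaves a connected component without an anchor.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:formation}.
\end{IEEEproof}

Suppose that no agent is secure.
By Corollary~\ref{cor:index} and Menger's theorem, the formation tolerates $l$ hijacked agents exactly when each non-anchor agent is joined to $2l+1$ distinct anchors by sensing paths that share only that agent.
Connectivity conditions of this type are known for computing functions over noiseless links \cite{SundaramHadjicostis}.
Here such a condition guarantees bounded physical errors from noisy relative measurements, without any message being sent.

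\subsection{Limits of Achievable Performance}
Consider four scalar agents with zero references and
\begin{align}
\label{eq:example}
\begin{aligned}
x_j(k+1)&=u_j(k)+w_j(k),\\
x_4(k+1)&=2x_4(k)+u_4(k)+w_4(k),\\
y_j(k)&=x_4(k)+v_j(k)+a_j(k),\\
y_4(k)&=[x_1(k),x_2(k),x_3(k)]^\top+v_4(k),
\end{aligned}
\end{align}
where $j=1,2,3$. Let $\cS=\{4\}$, $\E=\emptyset$, and $\Sigma=\Sigma^{\rm s}_1$.
Every unstable eigenvector is supported on agent 4, the only closed set containing agent 4 is $\V$, and each of the other three agents measures $x_4$.
Hence $\alpha^{\rm s}_\phi=3$, and the problem is solvable.

\begin{proposition}
\label{prop:limits}
Consider (\ref{eq:example}) with $\delta>0$.
\begin{enumerate}
\item Suppose that a protocol keeps all states in $[-\Delta,\Delta]$ in every execution with $x(0)=0$.
Then no constant $c$ satisfies $\sup_k|x_4(k)|\le c(\delta+\|x(0)\|)$ in all executions.
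Moreover, if $|x_4(k)|\le\Delta$ at a given time $k$ in all executions with $\|x(0)\|\le X$, where $X>0$, then
\begin{align*}
k\ge\frac{\log(X/\Delta)}{3\log(2\Delta/\delta+2)} .
\end{align*}
\item If a protocol drives all states to zero in every noiseless execution, then $x_4$ is unbounded in some attack-free execution with noise bound $\delta$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:limits}.
\end{IEEEproof}

By part 1), the bound (\ref{eq:bound}) cannot hold in general with $\varepsilon=0$, and its logarithmic settling time has the optimal order.
The reason is that the threat of an attack forces the plant to act as a channel of finite rate, and finite rates are known to exclude finite gains \cite{Martins}.
By part 2), no single protocol achieves (\ref{eq:goal}) with $\Delta=c\delta$ for all $\delta>0$ in this example.

\section{Conclusion and Future Work}
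\label{sec:conclusion}
We characterized when linear agents with decoupled dynamics and a known noise bound can estimate and control their states under sensor, link, and hijacking attacks.
The agents must be stabilizable, and no join of two admissible scenarios may have a blind set.
This gives a closed-loop security index and, within our attacker model, settles both cases left open in \cite{SJS}.

Three questions remain: the exact condition for the weaker attacker of Remark~\ref{rem:hijack}, the smallest achievable constant in (\ref{eq:bound}), and the efficient choice of a security measure that maximizes the new index within a budget.

\appendices

\section{Proof of Lemma~\ref{lem:rank}}
\label{app:rank}
Suppose that $\tau$ has no blind set. Fix $i\notin\cH_\tau$, and write $\cR=\cR_i^\tau$ and $\cU=\ker\cO_i^\tau$.
The subspace $\cU$ is $A$-invariant.
The matrix $\Lambda\triangleq\mathrm{blkdiag}(\Lambda_1,\ldots,\Lambda_N)$ is a spectral projector of $A$, hence a polynomial in $A$, so $\Lambda\cU\subseteq\cU$.

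Let $\zeta\in\cU$ and $j\notin\cR$.
By stabilizability, $\Lambda_j\zeta_j$ lies in the reachable subspace of $(A_j,B_j)$.
Since $\cR$ is closed, $PD_jA_j^rB_j=0$ for all $r$. Therefore $\Pi_j\Lambda_j\zeta_j\in\cU$.
Subtracting these vectors from $\Lambda\zeta$ shows that $\sum_{j\in\cR}\Pi_j\Lambda_j\zeta_j$ belongs to
\begin{align*}
\cU'\triangleq\{\zeta'\in\cU\cap\im\Lambda:\bsupp(\zeta')\subseteq\cR\}.
\end{align*}
This subspace is $A$-invariant.
If it were nonzero, its complexification would contain an unstable eigenvector satisfying (\ref{eq:blind}), and $\cR$ would be blind.
Thus $\cU'=\{0\}$ and $\Lambda_i\zeta_i=0$, which proves (\ref{eq:rank}).

Conversely, let $\cR$ be blind with eigenvector $\eta$, and choose $i$ with $\eta_i\ne0$.
Since $\cR_i^\tau\subseteq\cR$, we have $PC\eta=0$, and hence $\cO_i^\tau\eta=0$.
On the other hand, $\Lambda_i\eta_i=\eta_i\neq0$.
So the real or the imaginary part of $\eta$ violates (\ref{eq:rank}).

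\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
The implication $3)\Rightarrow1)$ is immediate, and $2)\Rightarrow3)$ is Proposition~\ref{prop:perf}.
Solvability follows from 3) and implies 1).
It remains to prove $1)\Rightarrow2)$.
Fix any protocol, zero references, and zero initial states.

Suppose first that $(A_i,B_i)$ is not stabilizable.
Then there is a complex row vector $\zeta\ne0$ with $\zeta A_i=\lambda\zeta$, $\zeta B_i=0$, and $|\lambda|\ge1$.
Take a real vector $\bar w$ of norm $\delta$ with $\zeta\bar w\ne0$.
By the parallelogram law, one of the choices $w_i(k)=\pm\bar w$ gives
\begin{align*}
|\zeta x_i(k+1)|^2\ge|\zeta x_i(k)|^2+|\zeta\bar w|^2 .
\end{align*}
Hence $x_i$ is unbounded in an attack-free execution.

Suppose next that $\tau=\sigma_1\vee\sigma_2$, with $\sigma_1,\sigma_2\in\Sigma$, has a blind set $\cR$.
Let $\eta$ be as in (\ref{eq:blind}), scaled so that $\|\eta\|=1$ and $\re\eta\ne0$. Let $\lambda$ be its eigenvalue and $\omega\triangleq\lambda/|\lambda|$.
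We construct execution 1 under $\sigma_1$ and execution 2 under $\sigma_2$, marked by superscripts, with
\begin{align*}
v^1=v^2=0,\quad w^1=0,\quad w^2(k)=\delta\re(\omega^{k+1}\eta).
\end{align*}
In each execution, we set the state blocks of its hijacked agents to zero, so that (\ref{eq:out}) reads $y=Cx+a$.
We choose the attacks inductively so that every agent in $\cR$ receives the same data in both executions.
Assume that this holds before time $k$.

\emph{Outputs.}
The agents in $\cR$ have applied the same inputs in both executions. Hence, for $j\in\cR$,
\begin{align}
\label{eq:gap}
x_j^2(k)-x_j^1(k)=\gamma_k\re(\omega^k\eta_j),\quad\gamma_k\triangleq\delta\sum_{r=0}^{k-1}|\lambda|^r .
\end{align}
Let $q\in\cQ_\tau(\cR)$ and consider $\sum_jq^\top D_j(x^2_j(k)-x^1_j(k))$.
The terms with $j\in\cR$ sum to zero by (\ref{eq:blind}) and (\ref{eq:gap}).
For $j\notin\cR\cup\cH_\tau$, agent $j$ has no process noise, so both of its states lie in its reachable subspace. Its term vanishes because $q$ does not sense $j$.
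For $j\in\cH_\tau$, we have $q^\top D_j=0$.
Therefore $C(x^2(k)-x^1(k))$ belongs to
\begin{align*}
\cQ_\tau(\cR)^\perp=\cW_{\sigma_1}+\cW_{\sigma_2}+\cY(\V\setminus\cR).
\end{align*}
Write this vector as $a^1(k)-a^2(k)+y'$, with the three terms in these three subspaces.
With these attacks, $y^2(k)-y^1(k)=y'$, so the outputs of $\cR$ agree.

\emph{Messages.}
We proceed round by round. Consider a link $(j,h)$ with $h\in\cR$.
If $j\in\cR$, the same message is sent in both executions, and it is delivered unchanged.
If $j\notin\cR$, the link lies in $\cL_{\sigma_1}\cup\cL_{\sigma_2}$ because $\cR$ is closed.
If it is corrupted in only one execution, then $j$ is not hijacked in the other, and the attacker delivers the message that $j$ sends there.
If it is corrupted in both, it delivers the same fixed message in both.
All remaining corrupted links deliver a fixed message.

This completes the induction, so (\ref{eq:gap}) holds for all $k$.
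We have $\gamma_k\ge\delta k$, and $\omega^k\to1$ along a subsequence.
For $j\in\cR$ with $\re\eta_j\ne0$, the difference (\ref{eq:gap}) is therefore unbounded.
Agent $j$ is hijacked in neither execution, and its state is unbounded in at least one of them. Hence 1) fails.

\section{Proof of Corollary~\ref{cor:index}}
\label{app:index}
Since $\sigma^\bullet(\cT)\vee\sigma^\bullet(\cT')=\sigma^\bullet(\cT\cup\cT')$, the joins of two members of $\Sigma^\bullet_l$ are exactly the members of $\Sigma^\bullet_{2l}$.
Theorem~\ref{thm:main} now gives part 1).

Necessity in part 2) follows from Lemma~\ref{lem:rank}.
For sufficiency, let $\cT\subseteq\N$ and $i\notin\cT$, and put $\tau'=\sigma^{\rm h}(\cT)$ and $\tau=\sigma^{\rm h}(\N\setminus\{i\})$.
An agent that informs a set under $\tau$ also does so under $\tau'$.
Thus $\cR_i^\tau\subseteq\cR_i^{\tau'}$ and $\cQ_\tau(\cR_i^\tau)\subseteq\cQ_{\tau'}(\cR_i^{\tau'})$, which gives $\ker\cO_i^{\tau'}\subseteq\ker\cO_i^\tau$.
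So (\ref{eq:rank}) holds for $\tau'$, and Lemma~\ref{lem:rank} applies.

In part 3), no link is corrupted, so $\V$ is the only closed set.
For $\tau=\sigma^{\rm s}(\cT)$, we have $\cQ_\tau(\V)=\cY(\V\setminus\cT)$.
Hence $\V$ is blind exactly when $\bsupp(C\eta)\subseteq\cT$ for some unstable eigenvector $\eta$. This proves the formula.
A finite index is at most $|\N|$, so solvability for $l=|\N|$ means $\alpha^{\rm s}_\phi=+\infty$.
By the eigenvector test, this is detectability of $(A,C_\cS)$.

\section{Proof of Lemma~\ref{lem:sum}}
\label{app:sum}
If $q$ does not sense $h$, all $\beta_{h,t}$ vanish.
Otherwise, let $r_0$ be the least $r$ with $q^\top D_hA_h^rB_h\ne0$.
The Cayley--Hamilton theorem gives $r_0<n$, and then $\beta_{h,n-1-r_0}=q^\top D_hA_h^{r_0}B_h\ne0$.

Under $\tau$, we have $q^\top a(k)=0$ for all $k$, and every $h\notin\cH_\tau$ satisfies
\begin{multline}
\label{eq:voc}
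x_h(k+r)=A_h^rx_h(k)\\
+\sum_{t=0}^{r-1}A_h^{r-1-t}\big(B_hu_h(k+t)+w_h(k+t)\big).
\end{multline}
Insert (\ref{eq:out}) and (\ref{eq:voc}) into the left-hand side of (\ref{eq:filter}).
The terms in $x_h(k)$ cancel because $\sum_r\chi_rA_h^r=0$, and the input terms give $U_h$.
The remainder $\nu$ is a fixed linear function of finitely many noise samples. This proves (\ref{eq:filter}).

The number $U_h$ involves only the inputs of $h$ up to time $k+t_h$.
At that time, agent $h$ knows its earlier inputs and the first two terms of (\ref{eq:control}).
The input (\ref{eq:dither}) raises $U_h/g$ by exactly $\varsigma_h$.
Hence a unique $\varsigma_h\in[0,M)$ achieves (\ref{eq:precode}), and agent $h$ can compute it.
Whatever data $h$ has received, $\|d_h(k+t_h)\|\le gM/\|\beta_{h,t_h}\|$.
This proves causality and part 1). The duration and the alphabet size follow from the construction.

Now consider an execution under $\tau$.
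All agents that take part lie in the closed set $\cR_i^\tau$, so none is hijacked, and all links used are intact.
In the slot of $j_s$, the sum of the registers of $j_1,\ldots,j_{s-1}$ increases by $\varrho_{j_s}$, up to a multiple of $M$ and an error of size at most $1/(4N)$.
In case (a), the error comes from rounding.
In case (b), the increase is the left-hand side of (\ref{eq:filter}) divided by $g$, so by (\ref{eq:precode}) the error is $\nu/g$.
After fewer than $N$ slots, $\varrho_i$ is within $1/4$ of an integer that is congruent to the required sum. This proves part 2).

\section{Proof of Lemma~\ref{lem:share}}
\label{app:share}
Write $\cR=\cR_i^\tau$ and $Py=\sum_{j\in\cR}P_jy_j$.
Let $Y_j(k)$ stack, for $r=0,\ldots,n-1$, the vectors
\begin{align*}
P_jy_j(k+r)-\sum_{t=0}^{r-1}PD_jA_j^{r-1-t}B_ju_j(k+t).
\end{align*}
We have $Pa(k)=0$, and $PD_jA_j^rB_j=0$ for all $j\notin\cR$ and all $r$.
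Set the hijacked blocks of $x(k)$ to zero.
By (\ref{eq:out}) and (\ref{eq:voc}), the difference $\sum_{j\in\cR}Y_j(k)-\cO_i^\tau x(k)$ is a fixed linear function of finitely many noise samples.
By (\ref{eq:rank}), there is a matrix $G$ with $G\cO_i^\tau=\Lambda_i\Pi_i^\top$.
The functions $f_j(k)\triangleq GY_j(k)$ satisfy (\ref{eq:share}).

\section{Proof of Proposition~\ref{prop:perf}}
\label{app:perf}
Consider an execution under $\sigma_0\in\Sigma$ and an agent $i\notin\cH_{\sigma_0}$.
Write $X\triangleq\|\tilde e_i(0)\|$ and $s(t)\triangleq\Lambda_ix_i(tJ)$.
By (\ref{eq:dyn}),
\begin{align}
\label{eq:frame}
\|s(t+1)-\Phi_is(t)-b_i(t+1)\|\le c\delta .
\end{align}
The signaling inputs are included in $b_i$, so this constant does not depend on $\Gamma$ or $M$.

\emph{Tasks that contain the true scenario.}
Fix $\sigma'\in\Sigma_i$ and consider the task of $i$ with the pair $\sigma_0,\sigma'$.
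The execution is one under $\tau=\sigma_0\vee\sigma'$, so Lemmas~\ref{lem:sum} and~\ref{lem:share} apply.
Let $z$, $\psi$, and $\pi$ be the sums of $z_j$, $\psi_j$, and $\pi_j$ over $j\in\cR_i^\tau$.
By (\ref{eq:quant}), each entry of $z_j(t)-f_j(tJ)$ has size at most $\delta/2$. With (\ref{eq:share}), this gives
\begin{align}
\label{eq:zs}
\|z(t)-s(t)\|\le c\delta .
\end{align}
Since $\delta\psi(t)=z(t)-\Phi_iz(t-1)$ and $z(-1)=0$, the bounds (\ref{eq:frame}) and (\ref{eq:zs}) yield
\begin{align}
\label{eq:innov}
\begin{aligned}
\|\psi(t)-b_i(t)/\delta\|&\le c_1\quad(t\ge1),\\
\kappa\triangleq\|\psi(0)-b_i(0)/\delta\|&\le c_1(1+X/\delta).
\end{aligned}
\end{align}
We take one $c_1$ for all of the finitely many tasks.
Both (\ref{eq:frame}) and (\ref{eq:zs}) hold for arbitrary inputs, so $c_1$ is independent of $\Gamma$ and $M$, and the choice (\ref{eq:params}) is not circular.

By Lemma~\ref{lem:sum}, $\bar\psi(t)\equiv\psi(t)$ and $\bar\pi(t)\equiv\pi(t)$ modulo $M$.
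Since $M>2c_1$, (\ref{eq:innov}) gives $\hat\psi(t)=\psi(t)$ for $t\ge1$.
The entries of $\pi(t)$ lie between $0$ and $N(\Gamma-1)<M$, so $\bar\pi(t)=\pi(t)$.
For entries of either sign,
\begin{align*}
\psi_j(0)\equiv\sum_{r=0}^t\Gamma^r\pi_j(r)\pmod{\Gamma^{t+1}}.
\end{align*}
Summing over $j$ shows that $\psi(0)$ is one of the vectors among which $\mu(t)$ is chosen.
Hence $\|\mu(t)-\psi(0)\|\le2\kappa$.
The entries of this difference are multiples of $\Gamma^{t+1}$, so it vanishes unless $\Gamma^{t+1}\le2\kappa$.
In the latter case, (\ref{eq:params}) gives $\|\Phi_i^t\|\le2^{-t}\Gamma^{\varepsilon t}\le2^{-t}(2\kappa)^\varepsilon$.
Since $z(t)=\delta\sum_{r=0}^t\Phi_i^{t-r}\psi(r)$, we obtain from (\ref{eq:taskest}), in both cases,
\begin{align*}
\|\hat s_i^{\sigma_0\sigma'}(t)-z(t)\|&=\delta\|\Phi_i^t(\mu(t)-\psi(0))\|\\
&\le\delta\,2^{-t}(2\kappa)^{1+\varepsilon}.
\end{align*}
With (\ref{eq:zs}) and (\ref{eq:innov}), it follows that, for all $\sigma'\in\Sigma_i$,
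\begin{align}
\label{eq:good}
\|\hat s_i^{\sigma_0\sigma'}(t)-s(t)\|\le E_t\triangleq c\delta\big(1+2^{-t}(X/\delta)^{1+\varepsilon}\big).
\end{align}

\emph{Selection.}
By (\ref{eq:good}), the maximum in (\ref{eq:select}) is at most $2E_t$ for $\sigma=\sigma_0$, and hence also for $\sigma=\hat\sigma$.
Since the pairs are unordered, (\ref{eq:good}) applies to $\hat s_i^{\hat\sigma\sigma_0}(t)$. Thus
\begin{multline}
\label{eq:three}
\|\hat s_i(t)-s(t)\|\le\|\hat s_i^{\hat\sigma\hat\sigma}(t)-\hat s_i^{\hat\sigma\sigma_0}(t)\|\\
+\|\hat s_i^{\hat\sigma\sigma_0}(t)-s(t)\|\le3E_t .
\end{multline}

\emph{Estimation error.}
Choose $\theta<1$ larger than $2^{-1/J}$ and than all of the numbers $\rho(A_j(I-\Lambda_j))$ and $\rho(A_j-B_jK_j)$.
We have $\|e_i(0)\|=X$.
The update (\ref{eq:reset}) does not change the stable component, so for all $k$,
\begin{align*}
(I-\Lambda_i)e_i(k+1)=A_i(I-\Lambda_i)e_i(k)-(I-\Lambda_i)w_i(k).
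\end{align*}
Hence $\|(I-\Lambda_i)e_i(k)\|\le c(\delta+\theta^kX)$.
By (\ref{eq:reset}), (\ref{eq:frame}), and (\ref{eq:three}),
\begin{align*}
\|\Lambda_ie_i((t+1)J)\|\le c(E_t+\delta).
\end{align*}
For $0\le r<J$, no update intervenes between $tJ$ and $tJ+r$, so $\|e_i(tJ+r)\|\le c(\|e_i(tJ)\|+\delta)$.
Using $X/\delta\le1+(X/\delta)^{1+\varepsilon}$, we conclude that
\begin{align}
\label{eq:est}
\|e_i(k)\|\le c\delta\big(1+\theta^k(X/\delta)^{1+\varepsilon}\big).
\end{align}

\emph{Control error.}
By (\ref{eq:control}),
\begin{multline*}
\tilde e_i(k+1)=(A_i-B_iK_i)\tilde e_i(k)\\
-B_iK_ie_i(k)+B_id_i(k)+w_i(k).
\end{multline*}
The slots are disjoint, so part 1) of Lemma~\ref{lem:sum} gives $\|d_i(k)\|\le cM\delta$ at all times, including during tasks that do not contain $\sigma_0$.
The series $\sum_r\theta^{-r}\|(A_i-B_iK_i)^r\|$ converges.
Solving the recursion and inserting (\ref{eq:est}) therefore gives a bound of the same form for $\tilde e_i(k)$. This proves (\ref{eq:bound}).

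\section{Proof of Proposition~\ref{prop:variants}}
\label{app:variants}
For part 1), replace Steps 1--3 as follows.
The registers are initialized with the entries of $f_j(tJ)$ and are passed along the links without rounding or reduction. The final registers of agent $i$ form $\hat s_i^{\sigma\sigma'}(t)$.
This protocol uses neither $\delta$ nor signaling.
By Lemma~\ref{lem:share}, (\ref{eq:good}) holds with $E_t=c\delta$.
The rest of Appendix~\ref{app:perf} then bounds both errors by $c(\delta+\theta^kX)$.

For part 2), choose $\vartheta\in(0,1)$ larger than the modulus of every eigenvalue of $A$ in the open unit disc.
Multiply all states, inputs, outputs, references, and attack vectors at time $k$ by $\vartheta^{-k}$.
The scaled signals form a noiseless execution of the model with matrices $(A_i/\vartheta,B_i/\vartheta,C_i)$ and the same scenarios.
The scaling preserves stabilizability, the unstable eigenvectors, and the closed sets, so statement 2) still holds.
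Run the protocol of Proposition~\ref{prop:perf} for the scaled model with noise bound $1$.
The scaled errors are bounded, so the original errors are $O(\vartheta^k)$.

\section{Proof of Proposition~\ref{prop:formation}}
\label{app:formation}
Let $\tau=\sigma^{\rm h}(\cT)$, and consider the components of $\G_{\rm m}$ after the removal of $\cT$.
If $i,j\notin\cT$ are neighbors, the unit vectors that select the rows of the measurement $x_i-x_j$ of agent $i$ lie in $\cQ_\tau(\{i\})$.
One of them senses $j$, because stabilizability and $\rho(A_0)\ge1$ imply $B_j\ne0$.
Hence every closed set is a union of components.
Each component is itself closed, since there are no links and its outputs involve only its own agents and those in $\cT$.

Suppose that every component contains an anchor, and let $\eta$ satisfy (\ref{eq:blind}) for a closed set $\cR$.
The relative measurements force the blocks of $\eta$ to be equal within each component of $\cR$, and the anchors force them to vanish.
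Thus there is no blind set.

Suppose that a component $\cR$ contains no anchor, and let $\eta_0$ be an unstable eigenvector of $A_0$.
Put $\eta=\sum_{j\in\cR}\Pi_j\eta_0$ and $\eta'=\sum_{j\in\cR\cup\cT}\Pi_j\eta_0$.
Then $C_\cR\eta'=0$ and $C(\eta'-\eta)\in\cW_\tau$.
Hence $q^\top C\eta=0$ for all $q\in\cQ_\tau(\cR)$, and $\cR$ is blind.

\section{Proof of Proposition~\ref{prop:limits}}
\label{app:limits}
For $j\le3$, the input $u_j$ is a causal function of $y_j$ alone.
Every real sequence occurs as $y_j$ in a noiseless execution under $\sigma^{\rm s}(\{j\})$ with $x(0)=0$, and there $x_j(k+1)=u_j(k)$.
Hence, for \emph{every} sequence $y_j$, we have $|u_j(k)|\le\Delta$ in part 1) and $u_j(k)\to0$ in part 2).

For $\xi\in\R$, consider the following attack-free execution.
The initial state is $[0,0,0,\xi]^\top$, and all noise vanishes except $v_4$.
The noise $v_4$ rounds each of $x_1,x_2,x_3$ to a nearest multiple of $\delta$, so that $\|v_4(k)\|\le\sqrt3\,\delta/2\le\delta$.
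In this execution,
\begin{align}
\label{eq:x4}
x_4(k)=2^k\xi+Z_k(\xi),
\end{align}
where $Z_k(\xi)$ is determined by $y_4(0),\ldots,y_4(k-1)$.

In part 1), each $y_4(k)$ takes at most $\Omega\triangleq(2\Delta/\delta+2)^3$ values as $\xi$ varies, so $Z_k$ takes at most $\Omega^k$ values.
For every fixed $k$, it follows that $x_4(k)/\xi\to2^k$ as $\xi\to\infty$. This excludes a linear bound.
If $|x_4(k)|\le\Delta$ whenever $|\xi|\le X$, then (\ref{eq:x4}) shows that $[-X,X]$ is covered by at most $\Omega^k$ intervals of length at most $2\Delta$.
Hence $\Omega^k\ge X/\Delta$.

In part 2), the sequence $y_4$ has values in $\delta\mathbb{Z}^3$ and is eventually zero.
There are only countably many such sequences, so two different initial values $\xi$ and $\xi'$ produce the same one.
By (\ref{eq:x4}), the two corresponding states $x_4(k)$ differ by $2^k(\xi-\xi')$, and at least one of them is unbounded.

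\end{document}
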